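# The Price of the Softmax in Representation Learning: A Sharp Exchange Rate from Latent-Variable to Energy-based Spectral Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence between two views can be parametrized linearly, through a latent variable, or by a softmax of inner products. The last form, called energy-based, is usually regarded as the most flexible. We determine the dimension it needs to match a latent variable with $r$ states in log-loss, on every data distribution: the answer is $\exp(r^{1/4+o(1)})$. Below this dimension, every softmax can lose one nat on data that the latent-variable model fits almost perfectly. Below $\exp(r^{\alpha})$, for any $\alpha<1/8$, the failure can be total: the latent-variable model captures essentially all of $\Omega(\log r)$ nats of mutual information, and every softmax captures $o(1)$. The exponent $1/4$ is also sharp for linear representations of small Hilbert–Schmidt norm. Finally, on a connected target space, a conditional distribution that is exactly linear of rank $r$ and exactly energy-based of dimension $d$ distinguishes at most $\binom{r-1+d}{d}$ inputs, and this number is attained.

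## 1 Introduction

A large part of representation learning passes through a softmax. Next-token prediction, masked-token prediction and contrastive pre-training all model a target $y$ given an input $x$ by exponentiating an inner product of embeddings. Other methods fit the pointwise mutual information (PMI) ratio $\frac{P(x,y)}{P(x)P(y)}$ directly by an inner product (HaoChen et al., 2021), or explain it by a discrete latent variable.

Dai, Li and Schuurmans (2026) organize these methods as energy-based, linear and latent-variable parametrizations of one spectral representation. They observe that the latent-variable form is a special case of the linear one. They describe the energy-based form as more flexible than the linear one, because a short embedding already induces infinitely many linear features. On the other hand, the *softmax bottleneck* of Yang et al. (2018) says that a mixture may have no exact representation by a narrow softmax. That argument counts rank and does not measure how much likelihood is lost. Statistical theories of contrastive learning carry this loss as an approximation term (Oko et al., 2025; Lin and Mei, 2025), which has been bounded under spectral decay assumptions (Li et al., 2026).

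This leaves two basic questions about the choice of parametrization:

- *How many dimensions does an energy-based representation need to fit the data as well as a latent-variable or linear one?*
- *For which data are the linear and energy-based parametrizations both exact?*

By "as well as" we mean up to $\varepsilon$ nats of population log-loss. The encoders are arbitrary functions, so the lower bounds apply to every architecture.

**Contribution.** We answer the first question for latent-variable models, up to logarithmic factors in the exponent, and the second for connected target spaces.

- In Section 3 we show that dimension $\exp(r^{1/4}/\log^2 r)$ does not suffice to match $r$ latent states. We also show that a softmax of dimension $\exp(r^{\Omega(1)})$ can be asymptotically no better than ignoring the input.
- In Section 4 we show that dimension $\exp(r^{1/4}\,\mathrm{polylog}\, r)$ always suffices.
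- In Section 5 we show that exactness in both forms forces finitely many clusters, and we find the largest possible number.
- In Section 6 we give a consequence for the number of negative samples.

**Table 1.** Size needed to match a given model within a fixed $\varepsilon\in(0,1)$ on every distribution.

| Given model | Matched by | Size needed | Section |
|---|---|---|---|
| Latent-variable, $r$ states | Energy-based | $\exp(r^{1/4+o(1)})$ | 3, 4 |
| Linear, rank $r$, polylogarithmic Hilbert–Schmidt norm | Energy-based | $\exp(r^{1/4+o(1)})$ | 3, 4 |
| Linear, rank $r$ | Energy-based | between $\exp(r^{1/4-o(1)})$ and $\exp(r^{1/2+o(1)})$ | 3, 4 |
| Energy-based, dimension 1 | Linear or latent-variable | unbounded | 2 |

## 2 Comparison of Spectral Representations

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ with fully supported marginals $\mu,\nu$ and mutual information $I(P)$. Except in Section 5, the two sets are finite and of arbitrary size. Logarithms are natural, and $C$ denotes absolute constants.

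A *model* is a matrix $K\ge0$ with $\mathbb E_\nu K(x,\cdot)=1$ for every $x$. It predicts $y$ with probability $\nu(y)K(x,y)$. We compare three classes.

- **Linear, of rank $r$.** $K(x,y)=\langle\varphi(x),\psi(y)\rangle$ with $\varphi,\psi\in\mathbb R^r$.
- **Latent-variable, with $r$ states.** $K(x,y)=\sum_{z=1}^r a_z(x)b_z(y)$ with $a_z,b_z\ge0$. Equivalently, the prediction is a mixture of $r$ fixed distributions with weights depending on $x$.
- **Energy-based, of dimension $d$.** $K(x,y)=\exp(\langle u(x),v(y)\rangle+c(y))/Z(x)$ with $u,v\in\mathbb R^d$. The norms of the embeddings are unrestricted.

The *gain* and the *excess log-loss* of a model are
$$J(K)=\mathbb E_P\log K,\qquad \ell(K)=I(P)-J(K)=\mathbb E_\mu\,\mathrm{KL}\big(P(\cdot|x)\,\|\,\nu K(x,\cdot)\big).$$
The model $K\equiv1$ ignores the input and has gain zero. We write $\ell_{\rm lin}(r)$, $\ell_{\rm lat}(r)$ and $\ell_{\rm en}(d)$ for the infimum of $\ell$ over each class, so $\ell_{\rm lin}(r)\le\ell_{\rm lat}(r)$. We also write $\chi(K)=\mathbb E_{\mu\otimes\nu}K^2$ for the squared Hilbert–Schmidt norm.

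One direction of the comparison is elementary, and it accounts for the reputation of the energy-based form.

**Proposition 1.** *For a linear model of rank $r$, the envelope $\bar K(y)=\max_xK(x,y)$ satisfies $\mathbb E_\nu\bar K\le r$, and hence $J(K)\le\log r$. If $y=x$ is uniform on $N$ points, then $\ell_{\rm lin}(r)\ge\log(N/r)$, while $\ell_{\rm en}(1)=0$.*

The rest of the paper concerns the opposite direction. All proofs are in Appendix A.

## 3 Limits of Energy-based Spectral Representation

### 3.1 Exponential Separation

The distributions in the next two theorems are augmentation distributions: $x$ and $y$ are independent and identically distributed given a hidden variable. All asymptotics are as $r\to\infty$.

**Theorem 2.** *There are distributions $P_r$ for which*
$$\ell_{\rm lat}(r)=o(1),\qquad\text{while}\qquad \ell_{\rm en}(d)\ge1-o(1)\quad\text{for all } d\le\exp\big(r^{1/4}/\log^2r\big).$$
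*The first bound is achieved by a model with $\chi(K)=O(\log r)$.*

With a smaller exponent, the softmax loses essentially all of the information.

**Theorem 3.** *Fix $\beta\in(0,1/3)$ and $0<\alpha<(1-3\beta)/8$. There are distributions $P_r$ for which*
$$I(P_r)\ge(\beta-o(1))\log r,\qquad \ell_{\rm lat}(r)=o(1),$$
*while*
$$\ell_{\rm en}(d)\ge I(P_r)-o(1)\quad\text{for all } d\le\exp(r^{\alpha}).$$

In Theorem 3 a constant encoder is therefore within $o(1)$ of the maximum likelihood solution. The perplexity of every softmax in this range exceeds that of the latent-variable model by a factor of at least $r^{\beta-o(1)}$.

### 3.2 Copy Distributions

Let $\mathcal X=\mathcal Y=[q]^{sL}$, with the coordinates divided into $L$ blocks of length $s$. A *copy distribution* is specified by a random set $\mathcal C$ of coordinates. The string $x$ is uniform and independent of $\mathcal C$. The string $y$ agrees with $x$ on $\mathcal C$ and is resampled uniformly elsewhere.

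The two views are then i.i.d. given $(\mathcal C,x_{\mathcal C})$, and mixtures of copy distributions are copy distributions. We use four choices of $\mathcal C$.

- **Independence, $U$.** The set is empty.
- **Signal, $P_0$.** The set consists of $k$ distinct random coordinates in one random block.
- **Local copying, $\mathsf A_\tau$.** One random block is chosen, and each of its coordinates is included independently with probability $\tau/s$.
- **Global copying, $\mathsf B_\tau$.** Each coordinate is included independently with probability $\tau/(sL)$.

The signal has $L\binom skq^k$ latent states. The next result says that after a small contamination, a softmax extracts no more from the signal than it could from $\mathsf B_k$, which copies the same expected number of coordinates without any coordination.

**Proposition 4.** *Let $k\in\{1,2\}$ and $q,D\ge2$, and suppose $\kappa:=64D^2/s\le\frac12$. Put $w=1/(1+2\kappa)$ and $r=L\binom skq^k+1$. There is a copy distribution $P_1$ such that $P=wP_0+(1-w)P_1$ has the following properties.*

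1. *The $r$-state latent-variable model given by $wP_0+(1-w)U$ has excess log-loss at most $\kappa\log q$.*
2. *$I(P)\ge w\log\frac{q^k}{L\binom sk}-h(w)$, where $h$ is the binary entropy.*
3. *Every energy-based model of dimension $d$ satisfies*
$$J(K)\le I(\mathsf B_k)+\kappa\log q+6sL\log q\,\left(\frac{2^{1-D}(d+2)^2}{\kappa}\right)^{1/3}.$$

Theorem 2 takes $k=L=1$, where $\mathsf B_1$ carries one nat less than the signal. Theorem 3 takes $k=2$ and many blocks. Two agreements inside one block are then very surprising, whereas two additional agreements at unrelated positions are not.

**Remark (Mechanism):** Informally, the mean of a low-dimensional score under $\mathsf A_\tau$ or $\mathsf B_\tau$ is close to a polynomial in $\tau$ of degree $O(\log d)$. Normalization prevents this polynomial from growing faster than linearly. The contamination supplies rare pairs with many agreements, which prevent it from becoming very negative. A low-degree polynomial confined in this way on $[1,s/2]$ is almost linear near zero. Hence the score responds only to the expected number of copied coordinates. A latent-variable model is protected by its one extra state: on the rare pairs it falls back to predicting the marginal.

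## 4 Energy-based Simulation of Spectral Representation

The exponent in Theorem 2 cannot be improved.

**Theorem 5.** *Let $P$ be arbitrary, $r\ge2$ and $0<\varepsilon\le\frac12$. For each model $K$ below there is an energy-based model $K'$ of dimension $d$ with $\ell(K')\le\ell(K)+\varepsilon$.*

1. *If $K$ is a latent-variable model with $r$ states, one can take*
$$\log d\le C\varepsilon^{-1}r^{1/4}\log^7(r/\varepsilon).$$
2. *If $K$ is a linear model of rank $r$, one can take*
$$\log d\le C\varepsilon^{-1}\min\big\{(r\chi(K))^{1/4},\,r^{1/2}\big\}\log^3(r/\varepsilon).$$

For fixed $\varepsilon\in(0,1)$, let $d^\star(r,\varepsilon)$ be the least $d$ such that $\ell_{\rm en}(d)\le\ell_{\rm lat}(r)+\varepsilon$ for every $P$. Theorems 2 and 5 give
$$\boxed{\ d^\star(r,\varepsilon)=\exp\big(r^{1/4+o(1)}\big).\ }$$

Define the *spread* of a nonnegative matrix as its largest entry divided by its smallest nonzero entry. The simulation has two steps.

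- **Splitting by scale.** After deleting a few rows and columns, a latent-variable model is within $\varepsilon$ of a sum of polylogarithmically many low-rank pieces, each of spread about $\sqrt r$.
- **Approximating the logarithm.** If every piece has spread at most $\Delta$, then the logarithm of their sum is close to a polynomial of degree about $\sqrt\Delta$ in the pieces.

**Remark (Two Square Roots):** The entries of $K$ can range from $1$ to order $r$, so a direct polynomial approximation of $\log K$ gives only the exponent $1/2$. The splitting supplies the second square root.

## 5 Exact Spectral Representation in Both Forms

At $\varepsilon=0$, no dimension depending only on $r$ suffices. In this section $\mathcal X$ is any set and $\mathcal Y$ is a connected topological space.

**Theorem 6.** *Let $K>0$ be continuous in $y$. Suppose that $K$ is both linear of rank $r$ and energy-based of dimension $d$. Then the functions $K(x,\cdot)$ fall into at most*
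$$\binom{r-1+d}{d}$$
*classes under proportionality. The bound is attained for all $r,d\ge1$.*

Thus $P(y|x)$ depends on $x$ only through a finite cluster label. If $\mathcal X$ is also connected and $K$ is continuous in $x$, the label is constant and the views are independent. For dependent views with a continuous PMI ratio on connected spaces, at most one of the two parametrizations can be exact in finite dimension.

## 6 Discussion

### 6.1 Number of Negative Samples

Consider a score $S$, one positive candidate $y_1$, and $n-1$ negative candidates drawn from $\nu$. The ranking NCE objective is
$$J_n(S)=\mathbb E\Big[S(x,y_1)-\log\frac1n\sum_{j=1}^ne^{S(x,y_j)}\Big].$$
As $n\to\infty$, it converges to the gain of the corresponding energy-based model (Dai et al., 2026, Appendix A.3). Under misspecification, this limit can retain far less information than the objective at a moderate $n$.

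**Corollary 7.** *For the distributions constructed for Theorem 3, some score of dimension at most $r$ has $J_n\ge\log n-o(1)$ at $n=r^{\beta+o(1)}$. Every score of dimension at most $\exp(r^\alpha)$ has $\lim_{n\to\infty}J_n\le o(1)$.*

### 6.2 Scope of the Results

The distributions in Theorems 2 and 3 are within $o(1)$ in KL divergence of an $r$-state model, but they are not exactly of that form. The contamination is essential to the proof. We do not determine the dimension needed at constant $\varepsilon$ when the data are exactly an $r$-state mixture. For linear models with large $\chi(K)$, the exponent remains open between $1/4$ and $1/2$.

The separation concerns log-loss and makes no claim about a particular downstream classifier. The alphabets in the examples are exponentially large. They must be, since $\ell_{\rm en}(|\mathcal Y|)=0$.

## 7 The Softmax Bottleneck in History

- **Rank obstructions.** Yang et al. (2018) identified the bottleneck and proposed mixtures to overcome it. Ganea et al. (2019) related the optimal cross-entropy to a maximum entropy problem, and Lemma 8 below uses the same duality. Chang and McCallum (2022) gave geometric obstructions for multi-mode distributions. Zucchet et al. (2026) studied the dimension needed to represent sparse distributions.

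- **Approximation in contrastive learning.** Li et al. (2026) bound the error of inner-product scores through spectral decay. Stuart and Wolf (2026) study the expressivity of CLIP and give an example with a KL lower bound in dimensions up to three. I am not aware of an earlier determination of the worst-case dimension needed to match $r$ latent states. Exact separations between the linear and latent-variable forms follow from nonnegative rank (Agarwal et al., 2020).

- **Communication complexity.** The lower bound adapts the polynomial method: Markov's inequality as in Nisan and Szegedy (1994), spectral symmetrization as in Razborov (2003), and dual polynomials as in Sherstov (2011). The role of sets of size $\sqrt r$ under product distributions goes back to Babai, Frankl and Simon (1986). The exponent $1/4$ appears in Bottesch, Gavinsky and Klauck (2015), for the quantum complexity of disjointness under distributions of low mutual information. Those results concern bounded acceptance probabilities. Here the scores are unbounded, and the dual polynomial must be small when weighted by information.

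## 8 Conclusion

> *The energy-based parametrization can imitate every latent-variable model with $r$ states, at a worst-case cost of $\exp(r^{1/4+o(1)})$ dimensions.*

In the reverse direction the cost is unbounded. On connected target spaces, the linear and energy-based forms are both exact only for cluster models. Although the parametrizations share a target, neither is an efficient substitute for the other.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
- R. Bottesch, D. Gavinsky and H. Klauck. Correlation in hard distributions in communication complexity. *RANDOM*, 2015.
- H.-S. Chang and A. McCallum. Softmax bottleneck makes language models unable to represent multi-mode word distributions. *ACL*, 2022.
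- B. Dai, N. Li and D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
- W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.
- O. Ganea, S. Gelly, G. Bécigneul and A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. *ICML*, 2019.
- J. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Y. Li, Z. Zhang, Y. Ying and D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
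- K. Oko, L. Lin, Y. Cai and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
- A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67, 2003.
- S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.
- A. Stuart and F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.
- N. Zucchet, H. D. Lee and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

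## Appendix A. Proofs

### A.1 Envelope of a Linear Model

*Proof of Proposition 1.* Choose rows $x_1,\dots,x_{r'}$, with $r'\le r$, that form a basis of the row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $\bar K\le\sum_iK(x_i,\cdot)$, which gives $\mathbb E_\nu\bar K\le r$. By Jensen's inequality, $J(K)\le\mathbb E_\nu\log\bar K\le\log r$.

For $y=x$ uniform on $\{1,\dots,N\}$, we have $I(P)=\log N$. The score $\theta(xy-y^2/2)$ is uniquely maximized at $y=x$, so its excess log-loss tends to zero as $\theta\to\infty$. ∎

### A.2 A Spectral Witness against the Softmax

**Lemma 8.** *Let $P,Q$ have uniform marginals, let $U$ be the uniform product distribution, and let $M=\log|\mathcal Y|\ge1$. Suppose that $P\ge\eta U$ with $\eta>0$, and that for all $f,g$,*
$$|\mathbb E_Pf(x)g(y)-\mathbb E_Qf(x)g(y)|\le\gamma\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}.$$
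*Then every energy-based model of dimension $d$ satisfies*
$$\mathbb E_P\log K\le I(Q)+6M\big(\gamma(d+2)^2/\eta\big)^{1/3}.$$

*Proof.* **Preparation.** The matrix $S=\log K$ has rank at most $n=d+2$. It satisfies $S\le M$ and $\mathbb E_Ue^S=1$. We may assume $\mathbb E_PS\ge0$. Then the negative part of $S$ has $P$-mean at most $M$, so $\mathbb E_U|S|\le2M/\eta$.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the row space in $L^1(\nu)$, it gives
$$S(x,y)=\sum_{i}f_i(x)g_i(y),\qquad\|g_i\|_1=1,\qquad|f_i(x)|\le\|S(x,\cdot)\|_1,$$
with at most $n$ terms.

**Truncation.** Fix $\delta>0$. Delete the rows with $\|S(x,\cdot)\|_1>2M/(\eta\delta)$ and the columns with $\sum_i|g_i(y)|>n/\delta$. Each deleted set has measure at most $\delta$. Let $S'$ equal $S$ on the remaining rectangle and zero elsewhere. Then
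$$\mathbb E_PS\le\mathbb E_PS'+2\delta M,\qquad\mathbb E_Ue^{S'}\le1+2\delta.$$
The matrix $S'$ is a sum of at most $n$ products of functions bounded by $2M/(\eta\delta)$ and $n/\delta$, respectively. Therefore
$$|\mathbb E_PS'-\mathbb E_QS'|\le\frac{2\gamma n^2M}{\eta\delta^2}.$$

**Conclusion.** The Donsker–Varadhan inequality gives
$$\mathbb E_QS'\le\mathrm{KL}(Q\|U)+\log\mathbb E_Ue^{S'}\le I(Q)+2\delta.$$
Altogether,
$$\mathbb E_PS\le I(Q)+4\delta M+\frac{2\gamma n^2M}{\eta\delta^2}.$$
Take $\delta=(\gamma n^2/\eta)^{1/3}$. ∎

### A.3 Construction of the Contamination

*Proof of Proposition 4.* **Preparation.** Copying a fixed set $\mathcal C$ gives divergence $|\mathcal C|\log q$ from $U$. By convexity,
$$I(\mathsf A_\tau),\ I(\mathsf B_\tau)\le\tau\log q.\tag{1}$$

For a set $T$ of coordinates, let $H_T$ be the space of functions that depend only on the coordinates in $T$ and have mean zero in each of them. These spaces decompose $L^2([q]^{sL})$ orthogonally. The conditional expectation operator of a copy distribution acts on $H_T$ as multiplication by $\Pr(T\subseteq\mathcal C)$.

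Write $\alpha_T(\tau)$, $\beta_T(\tau)$ and $\lambda_T$ for these eigenvalues under $\mathsf A_\tau$, $\mathsf B_\tau$ and $P_0$. All three equal $1$ for $T=\emptyset$. For $|T|=j\ge1$,
$$\alpha_T(\tau)=\frac{\iota_T}{L}\Big(\frac\tau s\Big)^j,\qquad\beta_T(\tau)=\Big(\frac\tau{sL}\Big)^j,\qquad\lambda_T=\frac{\iota_T}{L}\,\frac{\binom kj}{\binom sj}.$$
Here $\iota_T$ indicates that $T$ lies in one block, and $\lambda_T=0$ when it does not.

Put $c=\binom k2\frac s{s-1}\le2$. Since $k\le2$, we have $\lambda_T=\alpha_T(0)+k\alpha_T'(0)+c\,\alpha_T''(0)$. Also $\alpha_T(0)=\beta_T(0)$ and $\alpha_T'(0)=\beta_T'(0)$. Hence
$$\lambda_T-\beta_T(k)=\Phi_1(\alpha_T)-\Phi_2(\beta_T),\tag{2}$$
where
$$\Phi_1(f)=cf''(0),\qquad\Phi_2(f)=f(k)-f(0)-kf'(0).$$

**Dual measures.** For a polynomial $f$ of degree at most $D$, put $g(\tau)=(f(\tau)-f(0))/\tau$. Markov's polynomial inequality gives, in supremum norms,
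$$\|g'\|_{[0,s/2]}\le\frac{4D^2}s\|g\|_{[0,s/2]}.$$
We also have $\|g\|_{[0,s/2]}\le\|g\|_{[1,s/2]}+\|g'\|_{[0,s/2]}$ and $4D^2/s\le\frac12$. Consequently,
$$\|g'\|_{[0,s/2]}\le\frac{8D^2}s\|g\|_{[1,s/2]}.$$
Since $\Phi_1(f)=2cg'(0)$ and $\Phi_2(f)=k(g(k)-g(0))$, it follows that
$$|\Phi_i(f)|\le4\|g'\|_{[0,s/2]}\le\frac\kappa2\|g\|_{[1,s/2]}.$$
By the Hahn–Banach and Riesz theorems, each $\Phi_i$ is the integral of $g$ against a signed measure on $[1,s/2]$ of total variation at most $\kappa/2$. Dividing these measures by $\tau$ gives $\omega_1,\omega_2$ with
$$\Phi_i(f)=\int\big(f(\tau)-f(0)\big)\,d\omega_i\quad(\deg f\le D),\qquad\int\tau\,d\big(|\omega_1|+|\omega_2|\big)\le\kappa.\tag{3}$$

**Key construction.** Write $\omega_i=\omega_i^+-\omega_i^-$ for the Jordan decomposition, and define
$$E=\int\mathsf A_\tau\,d\omega_1^-+\int\mathsf B_\tau\,d\omega_2^+,\qquad E'=\int\mathsf A_\tau\,d\omega_1^++\int\mathsf B_\tau\,d\omega_2^-.$$
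Their total masses $m,m'$ are at most $\kappa$, because $\tau\ge1$. Set
$$P=w\big(P_0+E+(2\kappa-m)U\big),\qquad Q=w\big(\mathsf B_k+E'+(2\kappa-m')U\big).$$
Both are copy distributions. The first has the required form, with $P_1=(E+(2\kappa-m)U)/(2\kappa)$, and it satisfies $P\ge\frac\kappa2U$. Moreover,
$$\frac{P-Q}w=P_0-\mathsf B_k-\int(\mathsf A_\tau-U)\,d\omega_1+\int(\mathsf B_\tau-U)\,d\omega_2.$$
By (2) and (3), $P$ and $Q$ have the same eigenvalue on $H_T$ whenever $|T|\le D$.

If $|T|>D$, every component of $P$ and of $Q$ has eigenvalue in $[0,2^{-D}]$, since $\tau\le s/2$ and $D\ge k$. The two operators therefore differ by at most $2^{-D}$ in norm.

**Conclusion.** By joint convexity, (1) and (3),
$$\mathrm{KL}\big(P\,\|\,wP_0+(1-w)U\big)\le(1-w)\,\mathrm{KL}(P_1\|U)\le\kappa\log q.$$
The comparison model has one state for each value of $(\mathcal C,x_{\mathcal C})$ under $P_0$, and one for $U$. This proves part 1.

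Let $K_0=P_0/U$. Then
$$I(P)\ge\mathbb E_P\log(wK_0+1-w)\ge w\,\mathbb E_{P_0}\log(wK_0)+(1-w)\log(1-w)=wI(P_0)-h(w).$$
The support of $P_0$ has $U$-measure at most $L\binom skq^{-k}$. Hence $I(P_0)$ is at least the negative logarithm of this number, which proves part 2.

Finally, convexity, (1) and (3) give $I(Q)\le I(\mathsf B_k)+\kappa\log q$. Lemma 8 with $\eta=\kappa/2$, $\gamma=2^{-D}$ and $M=sL\log q$ proves part 3. ∎

### A.4 Choice of Parameters

In both theorems we take $D=\lfloor\sqrt s/\log s\rfloor$, and $q,L$ are at most polynomial in $s$. Then $\kappa\asymp1/\log^2s$, so $\kappa\log q$ and $h(w)$ tend to zero. For $d\le e^{D/4}$, the last term in part 3 of Proposition 4 also tends to zero, because $\log2>\frac12$. Thus
$$\ell_{\rm lat}(r)=o(1),\qquad\ell_{\rm en}(d)\ge I(P)-I(\mathsf B_k)-o(1)\quad\text{for }d\le e^{D/4}.\tag{4}$$
For a given $r$, we use the largest $s$ whose construction needs at most $r$ states.

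*Proof of Theorem 2.* Take $k=L=1$ and $q=s\lceil\log s\rceil$, and put $\lambda=s/q$. Part 2 of Proposition 4 gives $I(P)\ge\log(1/\lambda)-o(1)$.

Under $\mathsf B_1$ the coordinates are independent, and each agrees with probability $a=\frac1s+(1-\frac1s)\frac1q\le\frac{1+\lambda}s$. Therefore
$$\begin{aligned}I(\mathsf B_1)&=s\Big[a\log(qa)+(1-a)\log\Big(1-\frac1s\Big)\Big]\\&\le(1+\lambda)\log\Big(1+\frac1\lambda\Big)-1+\frac2s\\&=\log\frac1\lambda-1+o(1).\end{aligned}$$
Now (4) gives $\ell_{\rm en}(d)\ge1-o(1)$.

The number of states is $sq+1\asymp s^2\log s$. Hence $D\asymp r^{1/4}/\log^{5/4}r$, and $D/4\ge r^{1/4}/\log^2r$ for large $r$. Lastly, $K_0$ is $q/s$ times the number of agreements, so
$$\chi(wK_0+1-w)\le\chi(K_0)=1+\frac{q-1}s=O(\log r).\qquad∎$$

*Proof of Theorem 3.* Choose $b>0$ with $\beta=b/(4+3b)$. Take
$$k=2,\qquad q=\lceil s^{1+b}\rceil,\qquad L=\lceil(q/s)\log s\rceil.$$
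Then $r=s^{4+3b+o(1)}$, and for large $s$,
$$L\binom s2q^{-2}\le s^{-b}\log s.\tag{5}$$
Part 2 of Proposition 4 gives $I(P)\ge(b-o(1))\log s=(\beta-o(1))\log r$.

A coordinate copied with probability $\theta$ has $\chi^2$-divergence $\theta^2(q-1)$ from independence, and this bounds its mutual information. With $\theta=2/(sL)$ we get
$$I(\mathsf B_2)\le\frac{4q}{sL}\le\frac4{\log s}.$$
Finally $D=r^{1/(8+6b)+o(1)}=r^{(1-3\beta)/8+o(1)}$, so $D/4\ge r^\alpha$ for large $r$. Apply (4). ∎

*Proof of Corollary 7.* Let $t(x,y)$ count the pairs of coordinates in a common block on which $x$ and $y$ agree. This matrix has rank at most $r$. Under $P_0$ we have $t\ge1$, and $\mathbb E_Ut\le s^{-b}\log s$ by (5).

Take $n=\lfloor s^b/\log^3s\rfloor$ and $S=2t\log n$. Write $S_j=S(x,y_j)\ge0$. Then
$$\begin{aligned}\log n-J_n(S)&=\mathbb E\log\Big(1+\sum_{j\ge2}e^{S_j-S_1}\Big)\\&\le\mathbb E\log(1+ne^{-S_1})+\sum_{j\ge2}\mathbb ES_j\\&\le\frac1n+(1-w)\log(n+1)+2n\,s^{-b}\log n\log s=o(1).\end{aligned}$$
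The second claim is Theorem 3. ∎

### A.5 Simulation by a Softmax

Put $\Lambda=\log(r/\varepsilon)>1$ and $\delta=\varepsilon/\Lambda$. We prove Theorem 5 with error $C\varepsilon$, which suffices after rescaling $\varepsilon$.

We use the following result of Sachdeva and Vishnoi (2014, Theorem 4.1). For $0<\gamma\le\frac12$ and $b\ge\log(1/\gamma)$, the function $e^{-t}$ is approximated within $\gamma$ on $[0,b]$ by a polynomial of degree $O(\sqrt{b\log(1/\gamma)})$.

**Lemma 9.** *Let $K$ be a linear model of rank $r$. Suppose that, after deleting rows and columns of total measure at most $2\delta$, there are nonnegative matrices $G_1,\dots,G_n$, each of rank at most $\rho$ and spread at most $\Delta$, whose sum $G$ satisfies*
$$\max\{K,\varepsilon\}\le G\le K+\varepsilon.$$
*Then some energy-based model of dimension $d$ has gain at least $J(K)-C\varepsilon$, where*
$$\log d\le Cn\sqrt\Delta\,\log(n\Lambda/\varepsilon)\log(\rho+1).$$

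*Proof.* **Preparation.** We may assume $J(K)>-\infty$. Also delete the columns with $\bar K>r/\delta$, which have measure at most $\delta$ by Proposition 1. Let $\Omega$ be the remaining rectangle. Its complement has measure at most $3\delta$ under both $P$ and $\mu\otimes\nu$. On $\Omega$ we have $\varepsilon\le G\le R:=r/\delta+1$.

**Key identity.** Frullani's formula gives
$$\log G=\int_0^\infty\Big(e^{-t}-\prod_{i=1}^ne^{-tG_i}\Big)\frac{dt}t.$$
The expression in parentheses is at most $\min\{tR,e^{-\varepsilon t}\}$ in absolute value. Restricting the integral to $[\varepsilon/R,\varepsilon^{-2}]$ therefore changes it by at most $2\varepsilon$. This interval has $dt/t$-measure $W=\log(R/\varepsilon^3)=O(\Lambda)$.

**Polynomial approximation.** Put $\gamma=\varepsilon/(2nW)$. Let $p$ approximate $e^{-t}$ within $\gamma/2$ on $[0,\Delta\log(2/\gamma)]$, with degree $D=O(\sqrt\Delta\log(2/\gamma))$.

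Discard any $G_i$ that vanishes identically. Let $\tau_i$ be the smallest nonzero entry of $G_i$, and put $t_i=\min\{t,\log(2/\gamma)/\tau_i\}$. Then, entrywise,
$$|e^{-tG_i}-e^{-t_iG_i}|\le\gamma/2,\qquad 0\le t_iG_i\le\Delta\log(2/\gamma).$$
Thus $p(t_iG_i)$ is within $\gamma$ of $e^{-tG_i}$, and the products over $i$ differ by at most $(1+\gamma)^n-1\le2n\gamma$. It follows that
$$S=\int_{\varepsilon/R}^{\varepsilon^{-2}}\Big(e^{-t}-\prod_ip(t_iG_i)\Big)\frac{dt}t$$
satisfies $|S-\log G|\le3\varepsilon$ on $\Omega$.

The matrix $S$ is an entrywise polynomial of degree at most $D$ in each $G_i$. Its rows lie in the span of products that take, for each $i$, $D$ factors from a basis of the row space of $G_i$ together with the constant function. Hence its rank is at most $(\rho+1)^{nD}$. Extending $S$ by zero outside $\Omega$ preserves the rank.

**Conclusion.** We have
$$\mathbb E_{\mu\otimes\nu}e^S\le e^{3\varepsilon}(1+\varepsilon)+3\delta\le1+C\varepsilon.$$
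Let $\pi=P(\Omega^c)\le3\delta$. Proposition 1 and Jensen's inequality give
$$\mathbb E_P[\mathbf 1_{\Omega^c}\log K]\le\pi\log\frac r\pi\le3\delta\log\Big(1+\frac r{3\delta}\Big)\le C\varepsilon.$$
Since $S\ge\log K-3\varepsilon$ on $\Omega$, we obtain $\mathbb E_PS\ge J(K)-C\varepsilon$. The model $K'=e^S/\mathbb E_\nu e^{S(x,\cdot)}$ therefore satisfies
$$J(K')=\mathbb E_PS-\mathbb E_\mu\log\mathbb E_\nu e^S\ge\mathbb E_PS-\log\mathbb E_{\mu\otimes\nu}e^S\ge J(K)-C\varepsilon.\qquad∎$$

*Proof of Theorem 5, part 1.* **Splitting by scale.** Discard states with $b_z\equiv0$, and rescale so that $\mathbb E_\nu b_z=1$. Then $\sum_za_z(x)=1$. Delete the columns with $\sum_zb_z(y)>r/\delta$, which have measure at most $\delta$.

On the remaining columns, any term $a_zb_z$ with $a_z<\varepsilon\delta/r^2$ or $b_z<\varepsilon/r$ is less than $\varepsilon/r$. Consider the integer pairs $(i,j)$ for which $[2^i,2^{i+1})$ meets $[\varepsilon\delta/r^2,1]$ and $[2^j,2^{j+1})$ meets $[\varepsilon/r,r/\delta]$. There are $n_0=O(\Lambda^2)$ of them. Define
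$$\mathcal A_i(x)=\{z:2^i\le a_z(x)<2^{i+1}\},\qquad\mathcal B_j(y)=\{z:2^j\le b_z(y)<2^{j+1}\},$$
$$K_{ij}(x,y)=\sum_{z\in\mathcal A_i(x)\cap\mathcal B_j(y)}a_z(x)b_z(y).$$
Each $K_{ij}$ has rank at most $r$. On the remaining columns, $K-\varepsilon\le\sum_{ij}K_{ij}\le K$.

**Key estimate.** Fix $(i,j)$ and put $\tau=2^{i+j}$. Let $p_z=\mu\{x:z\in\mathcal A_i(x)\}$ and $q_z=\nu\{y:z\in\mathcal B_j(y)\}$. Since $\mathbb E_{\mu\otimes\nu}K=1$, we have $\sum_zp_zq_z\le1/\tau$. Charge each state to the side on which it is rarer:
$$|\mathcal A_i(x)\cap\mathcal B_j(y)|\le\underbrace{|\{z\in\mathcal A_i(x):p_z\le q_z\}|}_{f(x)}+\underbrace{|\{z\in\mathcal B_j(y):q_z<p_z\}|}_{g(y)}.$$
By Cauchy–Schwarz,
$$\mathbb E_\mu f+\mathbb E_\nu g=\sum_z\min\{p_z,q_z\}\le\sum_z\sqrt{p_zq_z}\le\sqrt{r/\tau}.$$
Put $H=n_0/\delta$. Delete the rows on which $f$ exceeds $H\sqrt{r/\tau}$, and the columns on which $g$ does. Over all pairs $(i,j)$, this removes total measure at most $\delta$. Every term of $K_{ij}$ lies in $[\tau,4\tau)$, so on what remains,
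$$K_{ij}\in\{0\}\cup\big[\tau,\ 8H\sqrt{r\tau}\,\big].$$

**Conclusion.** Each piece with $\tau>1$ has spread at most $8H\sqrt r$. Merge the other pieces into the single matrix $\varepsilon+\sum_{i+j\le0}K_{ij}$. It has rank at most $n_0r+1$ and spread at most
$$1+\frac{8n_0H\sqrt r}\varepsilon=O\big(\Lambda^5\varepsilon^{-2}\sqrt r\big).$$
The sum $G=\varepsilon+\sum_{ij}K_{ij}$ satisfies the hypothesis of Lemma 9 with $n=O(\Lambda^2)$. Hence $\log d\le C\varepsilon^{-1}r^{1/4}\Lambda^{13/2}$. ∎

*Proof of Theorem 5, part 2.* Use the single piece $G=K+\varepsilon$, of rank at most $r+1$. By Proposition 1, deleting columns of measure at most $\delta$ ensures $K\le r/\delta$.

Alternatively, take the singular value decomposition $K=\sum_i\sigma_i\phi_i(x)\psi_i(y)$ in $L^2(\mu\otimes\nu)$. Then
$$2K(x,y)\le\sum_i\sigma_i\phi_i(x)^2+\sum_i\sigma_i\psi_i(y)^2.$$
Each sum has mean $\sum_i\sigma_i\le\sqrt{r\chi(K)}$. Deleting rows and columns of total measure at most $2\delta$ therefore ensures $K\le\sqrt{r\chi(K)}/\delta$.

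Lemma 9 now applies with $\Delta=1+\min\{r,\sqrt{r\chi(K)}\}/(\delta\varepsilon)$. ∎

### A.6 Rigidity of Exact Representations

*Proof of Theorem 6.* **Preparation.** Take pairwise non-proportional rows $x_1,\dots,x_N$, with $N\ge2$, and fix $y_0$. Replace $K$ by
$$\frac{K(x_i,y)K(x_1,y_0)}{K(x_1,y)K(x_i,y_0)}.$$
This preserves rank, continuity and non-proportionality, and the logarithm of the new matrix has rank at most $d$. Decreasing $d$ if necessary, write this logarithm as $\langle u_i,v(y)\rangle$, where both $\{u_i\}$ and $v(\mathcal Y)$ span $\mathbb R^d$. Then $v$ is continuous, $v(y_0)=0$, and the $u_i$ are distinct.

Let $W\subseteq\mathbb R^N$ be the column space of the new matrix, so $\dim W\le r$. The connected set $v(\mathcal Y)$ lies in
$$V=\big\{v\in\mathbb R^d:(e^{\langle u_i,v\rangle})_{i\le N}\in W\big\}.$$
This set is definable in the real exponential field. That field is o-minimal and has analytic cell decomposition (Wilkie, 1996; van den Dries and Miller, 1994). In particular, points in one connected component of $V$ can be joined by a continuous path that is analytic outside finitely many parameter values.

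Choose such a path $\gamma:[0,1]\to V$, starting at $0$ and passing through a basis of $\mathbb R^d$. The functions $f_i=e^{\langle u_i,\gamma\rangle}$ span a complex vector space $F$ of dimension at most $r$.

**Bilinear equations.** On $\mathbb P(F)\times\mathbb P^d$, consider the equations
$$w_0f'(t)=\langle w,\gamma'(t)\rangle f(t),\tag{6}$$
one for each $t$ in the open intervals of analyticity. The pairing is extended complex-bilinearly. The $N$ points $([f_i],[1:u_i])$ are distinct solutions.

We claim that only finitely many solutions have $w_0\ne0$. Normalize $w_0=1$. By (6) and continuity, $f$ is a nonzero multiple of $e^{\langle w,\gamma\rangle}$. It therefore suffices to show that $w$ has finitely many possible values.

Fix an interval $I$ of analyticity. Let $F_I$ and $E_I$ be the spaces of restrictions to $I$ of $F$ and of $\{\langle w,\gamma'\rangle:w\in\mathbb C^d\}$. Consider the projective variety
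$$\big\{([f],[w_0:e])\in\mathbb P(F_I)\times\mathbb P(\mathbb C\oplus E_I):\ w_0f'=ef\big\}.$$
It has no point with $w_0=0$, since a product of nonzero analytic functions is nonzero. Its projection to the second factor is thus a projective variety contained in an affine chart, and so it is finite.

Hence $\langle w,\gamma'\rangle$ has finitely many possibilities on each of the finitely many intervals. These restrictions determine $\langle w,\gamma\rangle$, which determines $w$. This proves the claim.

**Conclusion.** The equations (6) cut the Segre variety $\mathbb P(F)\times\mathbb P^d$ with a linear subspace. By the claim, our $N$ solutions are isolated points of this intersection. The refined Bézout theorem (Fulton, 1998, §12.3) bounds the number of its irreducible components by the degree of the Segre variety. Therefore
$$N\le\binom{\dim F-1+d}{d}\le\binom{r-1+d}d.$$

**Sharpness.** Let $\mathcal Y=[1,2]$. Index the rows by nonnegative integers $n_0,\dots,n_d$ with sum $r-1$, and put
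$$K(n,y)\ \propto\ \prod_{i=0}^d(y+i)^{n_i}=y^{r-1}\exp\Big(\sum_{i=1}^dn_i\log\frac{y+i}y\Big).$$
The rows are polynomials of degree $r-1$, so $K$ is linear of rank at most $r$. The right side is energy-based of dimension $d$. There are $\binom{r-1+d}d$ rows, and no two are proportional. ∎
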